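# A Short Proof of Asymptotic Normality for Multi-Class Logistic Regression with Multiple Rare Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns logistic regression with one major class and several rare ones. Li, Huang & Wang (2025) showed that the maximum likelihood estimator is asymptotically normal with a block-diagonal covariance matrix, at a rate set by the size of the rare classes. We give a short proof of their theorem at full strength. The nonlinear part of the log-likelihood is, up to sign, the conditional cumulant generating function of the score, and one scalar inequality shows that this function is asymptotically quadratic. Normality, the rate and the block-diagonal form all follow from that limit. The same inequality handles the pairwise and subsample-based estimators, which are shown to be asymptotically equivalent to the global one.

## 1. Introduction

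In many classification tasks, nearly all observations belong to a background class and each class of interest is rare. Object detection is a typical example, since a randomly placed box seldom contains any of the target objects. A natural model is a multi-class logistic regression whose intercepts tend to $-\infty$ as the sample grows.

Wang (2020) developed the asymptotic theory for one rare class. Li, Huang & Wang (2025) treated several rare classes. Their main theorem says that the global maximum likelihood estimator (GMLE) is asymptotically normal, with independent blocks for different rare classes. This suggests fitting each rare class against the major class separately, a procedure studied for fixed class probabilities by Begg & Gray (1984). Li et al. (2025) showed that this pairwise estimator (PMLE) and its subsampled version (SPMLE) lose no asymptotic efficiency.

The existing proofs study the score and the Hessian separately. Li et al. (2025) compute the diagonal and off-diagonal blocks of the score covariance, verify a Lindeberg condition, and compute the means and variances of both kinds of Hessian block. They then establish the convergence rate and expand the score equation. The shortest earlier argument we know is that of Wang (2020), for two classes. It avoids the separate rate step by citing the convexity method of Hjort & Pollard (1993). It still needs the score variance, a Lindeberg condition, the limit of the Hessian and a third-derivative bound. Later work on rare events also goes through the Lindeberg–Feller theorem (Wang et al., 2021; Wang et al., 2026).

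We replace these calculations by one. Given the covariates, a single convex function $C_N$ determines both the law of the score and the shape of the log-likelihood. Each summand of $C_N$ lies between two scalar multiples of a block-diagonal quadratic form that does not depend on $N$, and both multipliers tend to one. The ordinary law of large numbers then gives the limit of $C_N$, and nothing else about the model has to be computed.

The general ideas have a history. Fahrmeir & Kaufmann (1985) used moment generating functions to obtain normality of the score in generalized linear models with a fixed parameter. The principle that a quadratic log-likelihood forces normality is due to Le Cam; see Geyer (2013), who also points out the link with cumulant generating functions. Our last step is the convexity argument of Hjort & Pollard (1993, Lemma 2), which we prove in the form needed. Multiplicative bounds on logistic curvature appear in Bach (2010). Our contribution is to make these ideas work in the rare class regime through inequality (6) below, which deals at once with the diverging intercept, the local change of parameter and the interaction between classes.

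Section 2 gives the model and the results, and Section 3 concludes. Complete proofs are in Appendix A.

## 2. The Asymptotic Theory

### 2.1. Model Setup and Conditions

Fix $p$ and $K$. For each $N$, let $(Y_i,X_i)$, $1\le i\le N$, be independent and identically distributed, with $Y_i\in\{0,1,\dots,K\}$ and $X_i\in\mathbb R^p$. The law of $X_i$ does not depend on $N$. Write $Z_i=(1,X_i^\top)^\top$ and $a_{ik}=I(Y_i=k)$. The parameter is $\Theta^*=(\theta_1^{*\top},\dots,\theta_K^{*\top})^\top\in\mathbb R^q$, where $q=(p+1)K$. With $\lambda_{ik}=\exp(Z_i^\top\theta_k^*)$, the class probabilities $w_{ik}=P(Y_i=k\mid Z_i)$ are

$$
w_{i0}=\frac{1}{1+e^{\alpha_N}\sum_{j=1}^K\lambda_{ij}},\qquad w_{ik}=e^{\alpha_N}\lambda_{ik}\,w_{i0}\quad(1\le k\le K). \tag{1}
$$

Define

$$
n=Ne^{\alpha_N},\qquad H_{ik}=\lambda_{ik}Z_iZ_i^\top,\qquad H_i=\operatorname{diag}(H_{i1},\dots,H_{iK}),
$$

and put $\Sigma_k^*=E(H_{1k})$ and $\Sigma^*=E(H_1)=\operatorname{diag}(\Sigma_1^*,\dots,\Sigma_K^*)$. We use $\|\cdot\|$ for the Euclidean and operator norms. The conditions are as follows.

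**(C1)** $\alpha_N\to-\infty$ and $\alpha_N+\log N\to\infty$. Equivalently, $e^{\alpha_N}\to0$ and $n\to\infty$.

**(C2)** $E(e^{t\|Z_1\|})<\infty$ for every $t>0$, and $\Sigma^*$ is nonsingular.

Condition (C1) is that of Li et al. (2025). Their sub-Gaussian assumption implies the moment condition in (C2), because $e^{t\|Z_1\|}\le e^t\sum_{j=1}^p e^{t\sqrt p\,|X_{1j}|}$. Nonsingularity is implicit in their statement, which involves $\Sigma^{*-1}$.

### 2.2. The Global Maximum Likelihood Estimator

Let $\mathcal L=\sum_{i=1}^N\sum_{k=0}^K a_{ik}\log w_{ik}$, regarded as a function of the parameter in (1), and let $\widetilde\Theta$ be its maximizer. One may instead absorb $\alpha_N$ into the $K$ intercepts, which gives a parameter $\Theta$ and an estimator $\widehat\Theta$. The two parameterizations differ by a translation, so $\widehat\Theta-\Theta=\widetilde\Theta-\Theta^*$. If there is no unique maximizer, $\widetilde\Theta$ may be defined arbitrarily.

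**Theorem 2.1** (Li et al., 2025, Theorem 2.1). *Under (C1) and (C2), $\mathcal L$ has a unique maximizer with probability tending to one, and*

$$
\sqrt{Ne^{\alpha_N}}\,(\widehat\Theta-\Theta)=\sqrt{Ne^{\alpha_N}}\,(\widetilde\Theta-\Theta^*)\to_d N(0,\Sigma^{*-1}).
$$

Appendix A.1 contains the proof. It also gives a simple reason for the block-diagonal form. Suppose that $T$ equals $0$ with probability $\rho_0$ and $t_k$ with probability $\rho_k$ for $1\le k\le K$. By the Cauchy–Schwarz inequality,

$$
\rho_0\sum_{k=1}^K\rho_kt_k^2\ \le\ \operatorname{var}(T)\ \le\ \sum_{k=1}^K\rho_kt_k^2 .
$$

The curvature contributed by each observation is a variance of this kind. Neither bound contains a product $t_jt_k$ with $j\ne k$, and their ratio tends to one as the major class takes over.

### 2.3. The Pairwise and Subsample-Based Estimators

Let $b_1,\dots,b_N$ be independent Bernoulli variables with mean $\pi_N\in(0,1]$, independent of the data, and put $\gamma_N=e^{\alpha_N}/\pi_N$. For a rare class $k$, the SPMLE $\widehat\theta_k^{\rm sub}$ maximizes

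$$
\sum_{i=1}^N\Big[a_{ik}\big(Z_i^\top\theta+\log\gamma_N\big)-(a_{ik}+a_{i0}b_i)\log\big\{1+\gamma_N\exp(Z_i^\top\theta)\big\}\Big] \tag{2}
$$

over $\theta\in\mathbb R^{p+1}$. The PMLE is the case $\pi_N=1$. Stack the $K$ estimators into $\widehat\Theta^{\rm sub}\in\mathbb R^q$.

**Theorem 2.2.** *Suppose that (C1) and (C2) hold and that $\pi_N/e^{\alpha_N}\to\infty$. Then (2) has a unique maximizer with probability tending to one, and*

$$
\sqrt{Ne^{\alpha_N}}\,(\widehat\Theta^{\rm sub}-\widetilde\Theta)\to_p0 .
$$

*In particular, $\sqrt{Ne^{\alpha_N}}\,(\widehat\Theta^{\rm sub}-\Theta^*)\to_d N(0,\Sigma^{*-1})$.*

Appendix A.2 contains the proof. Taking the $k$-th block of the last limit recovers Theorem 2.3 of Li et al. (2025), and the choice $\pi_N=1$ recovers their Theorem 2.2. Those theorems give the limit law for each class separately. Here the convergence is joint, and the estimators themselves agree with the GMLE to first order.

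### 2.4. Some Extensions

CASE 1. For Theorem 2.1, the moment condition can be weakened to $E(\lambda_{1k}e^{t\|Z_1\|})<\infty$ for all $k$ and *some* $t>0$. Moments enter only in Step 1 of Appendix A.1, where $\|H_1\|e^{t\|Z_1\|/2}$ is then an integrable dominating function for large $N$.

CASE 2. Theorem 2.1 also holds for true parameters $\Theta_N^*\to\Theta^*$, with the estimator centered at $\Theta_N^*$. Keep $H_i$ as above, localize at $\Theta_N^*$, and add $\|\Theta_N^*-\Theta^*\|\,\|Z_i\|$ to $\tau_i$ in Step 1. Then (6) and the rest of the proof are unchanged. This covers the convention of Li et al. (2025) in which $\alpha_N$ is replaced by $\log P(Y_1\ne0)$, since dominated convergence gives $\log P(Y_1\neq0)-\alpha_N\to\log\sum_kE(\lambda_{1k})$.

## 3. Concluding Remarks

The limit theory of the GMLE, PMLE and SPMLE follows from one inequality, in which each half of (C1) has a single role. The condition $n\to\infty$ makes a local change of parameter negligible for the curvature, and the condition $e^{\alpha_N}\to0$ removes the interaction between rare classes. No relation between the two rates is needed. As in the three theorems of Li et al. (2025), $p$ and $K$ are fixed and there is one major class. We have not treated the extensions to a diverging $K$ or several major classes that they discuss informally.

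## A. Supplementary Material

Besides dominated convergence, Slutsky's lemma and the i.i.d. law of large numbers, we use the continuity theorem for moment generating functions (Curtiss, 1942, with the Cramér–Wold device). In the form needed, it says that if $E\exp(u^\top V_N)\to\exp(u^\top\Sigma u/2)$ for every $\|u\|\le1$, then $V_N\to_dN(0,\Sigma)$.

### A.1. Proof of Theorem 2.1

For $u=(u_1^\top,\dots,u_K^\top)^\top\in\mathbb R^q$, put $t_{i0}=0$, $t_{ik}=Z_i^\top u_k/\sqrt n$, and

$$
\psi_i(s)=\log\sum_{k=0}^Kw_{ik}e^{st_{ik}} .
$$

Moving the parameter from $\Theta^*$ to $\Theta^*+u/\sqrt n$ multiplies $w_{ik}$ by $\exp\{t_{ik}-\psi_i(1)\}$. Since $\psi_i'(0)=\sum_kw_{ik}t_{ik}$, we obtain

$$
\ell_N(u):=\mathcal L(\Theta^*+u/\sqrt n)-\mathcal L(\Theta^*)=u^\top S_N-C_N(u), \tag{3}
$$

where $S_N$ has blocks $S_{Nk}=n^{-1/2}\sum_i(a_{ik}-w_{ik})Z_i$ and $C_N(u)=\sum_i\{\psi_i(1)-\psi_i'(0)\}$. The function $\ell_N$ is real analytic, and it is concave because log-sum-exp is convex.

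Let $\mathcal F_N=\sigma(Z_1,\dots,Z_N)$. The likelihood ratio $e^{\ell_N(u)}$ has mean one given $\mathcal F_N$, and $C_N(u)$ is $\mathcal F_N$-measurable. Hence

$$
E\big\{\exp(u^\top S_N)\mid\mathcal F_N\big\}=\exp\{C_N(u)\}. \tag{4}
$$

Write $Q(u)=u^\top\Sigma^*u/2$. In Step 1 we show that

$$
\Delta_N(R):=\sup_{\|u\|\le R}|C_N(u)-Q(u)|\to_p0\qquad\text{for every }R>0. \tag{5}
$$

Steps 2 and 3 insert this limit into (4) and (3), respectively.

STEP 1 (the limit of $C_N$). Let $\|u\|\le R$ and $0\le s\le1$. Put $\rho_k=w_{ik}\exp\{st_{ik}-\psi_i(s)\}$ for $0\le k\le K$. These numbers sum to one, and

$$
\psi_i''(s)=\sum_{k=1}^K\rho_kt_{ik}^2-\Big(\sum_{k=1}^K\rho_kt_{ik}\Big)^2 .
$$

By Cauchy–Schwarz, the subtracted square is at most $(1-\rho_0)\sum_k\rho_kt_{ik}^2$. Thus $\psi_i''(s)$ lies between $\rho_0\sum_k\rho_kt_{ik}^2$ and $\sum_k\rho_kt_{ik}^2$.

Put $\tau_i=R\|Z_i\|/\sqrt n$. Then $|t_{ik}|\le\tau_i$ and $|\psi_i(s)|\le\tau_i$, so $e^{-2\tau_i}\le\rho_k/w_{ik}\le e^{2\tau_i}$ for $0\le k\le K$. Also, (1) gives $\sum_kw_{ik}t_{ik}^2=w_{i0}\,u^\top H_iu/N$. Therefore

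$$
w_{i0}^2\,e^{-4\tau_i}\;u^\top H_iu\ \le\ N\psi_i''(s)\ \le\ e^{2\tau_i}\;u^\top H_iu . \tag{6}
$$

Since $\psi_i(0)=0$, Taylor's theorem shows that the $i$-th summand of $C_N(u)$ equals $\psi_i''(s)/2$ for some $s\in(0,1)$. The two multipliers in (6) lie on either side of one. With $\bar H_N=N^{-1}\sum_iH_i$, it follows that

$$
E\sup_{\|u\|\le R}\Big|C_N(u)-\tfrac12u^\top\bar H_Nu\Big|\ \le\ \frac{R^2}{2}\,E\Big\{\|H_1\|\big(e^{2\tau_1}-w_{10}^2e^{-4\tau_1}\big)\Big\}.
$$

By (C1), $\tau_1\to0$ and $w_{10}\to1$ for each value of $Z_1$. Once $n\ge1$, the integrand is at most $\|H_1\|e^{2R\|Z_1\|}$, which is integrable by (C2). So the right side tends to zero. The law of large numbers gives $\bar H_N\to_p\Sigma^*$, and (5) follows.

STEP 2 (the score). Let $J_N=I\{\Delta_N(1)\le1\}$. This indicator is $\mathcal F_N$-measurable, and $P(J_N=1)\to1$. For $\|u\|\le1$, we have $|J_NC_N(u)|\le Q(u)+1$. By (4), (5) and bounded convergence,

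$$
E\exp(J_Nu^\top S_N)=E\exp\{J_NC_N(u)\}\to\exp\{Q(u)\}.
$$

The continuity theorem gives $J_NS_N\to_dN(0,\Sigma^*)$, and hence $S_N\to_dN(0,\Sigma^*)$.

STEP 3 (the maximizer). Put $U_N=\Sigma^{*-1}S_N$, so that $U_N\to_dN(0,\Sigma^{*-1})$ and

$$
u^\top S_N-Q(u)=Q(U_N)-Q(u-U_N).
$$

Let $\kappa>0$ be the smallest eigenvalue of $\Sigma^*$. Fix $\delta>0$ and consider the event

$$
\|U_N\|\le R-\delta,\qquad\Delta_N(R)<\kappa\delta^2/4 .
$$

By (5) and tightness of $U_N$, the limit inferior of its probability is arbitrarily close to one when $R$ is large. On this event, (3) gives

$$
\ell_N(u)-\ell_N(U_N)\le-\kappa\delta^2/2+2\Delta_N(R)<0\qquad\text{whenever }\|u-U_N\|=\delta .
$$

By concavity along rays from $U_N$, we also have $\ell_N(u)<\ell_N(U_N)$ whenever $\|u-U_N\|>\delta$. So $\ell_N$ attains its maximum, and all maximizers lie within $\delta$ of $U_N$. The maximizer is unique, since otherwise $\ell_N$ would be maximal on a segment and, by analyticity, on a whole line.

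That maximizer is $\sqrt n(\widetilde\Theta-\Theta^*)$. As $\delta$ was arbitrary,

$$
\sqrt n(\widetilde\Theta-\Theta^*)=\Sigma^{*-1}S_N+o_p(1)\to_dN(0,\Sigma^{*-1}). \tag{7}
$$

This proves Theorem 2.1. ∎

### A.2. Proof of Theorem 2.2

Fix $k$, and let $d_i=a_{ik}+a_{i0}b_i$ indicate whether observation $i$ is retained. By assumption, $\gamma_N\to0$, and so $N\pi_N=n/\gamma_N\to\infty$. Put

$$
m_i=\frac{E(d_i\mid Z_i)}{\pi_N}=w_{i0}(1+\gamma_N\lambda_{ik}),\qquad v_{i0}=\frac1{1+\gamma_N\lambda_{ik}},\qquad v_{ik}=\gamma_N\lambda_{ik}v_{i0}.
$$

For each value of $Z_i$, we have $m_i\to1$ and $v_{i0}\to1$. Moreover, $m_i\le1+\lambda_{ik}$ once $\gamma_N\le1$. Together with (C2), this justifies each use of dominated convergence below.

The function (2) is the two-class log-likelihood of the retained observations, and its class probabilities at $\theta_k^*$ are $(v_{i0},v_{ik})$. Hence (3) holds for (2), localized at $\theta_k^*$ with $u\in\mathbb R^{p+1}$, with $S_N$ and $C_N$ replaced by

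$$
S_{Nk}^{\rm sub}=n^{-1/2}\sum_i(a_{ik}-d_iv_{ik})Z_i,\qquad C_N^{\rm sub}(u)=\sum_id_i\{\psi_i(1)-\psi_i'(0)\},
$$

where now $\psi_i(s)=\log\{v_{i0}+v_{ik}\exp(sZ_i^\top u/\sqrt n)\}$.

STEP 1 (the limit of $C_N^{\rm sub}$). We have $v_{ik}(Z_i^\top u)^2/n=v_{i0}\,u^\top H_{ik}u/(N\pi_N)$. Thus (6) holds with $(N\pi_N,v_{i0},H_{ik})$ in place of $(N,w_{i0},H_i)$. Writing $\bar H_N^{\rm sub}=(N\pi_N)^{-1}\sum_id_iH_{ik}$, we get

$$
E\sup_{\|u\|\le R}\Big|C_N^{\rm sub}(u)-\tfrac12u^\top\bar H_N^{\rm sub}u\Big|\le\frac{R^2}2E\Big\{m_1\|H_{1k}\|\big(e^{2\tau_1}-v_{10}^2e^{-4\tau_1}\big)\Big\}\to0 .
$$

The mean of $\bar H_N^{\rm sub}$ is $E(m_1H_{1k})\to\Sigma_k^*$, and each entry has variance at most $E(m_1\|H_{1k}\|^2)/(N\pi_N)\to0$. So (5) holds for $C_N^{\rm sub}$, with limit $u^\top\Sigma_k^*u/2$.

STEP 2 (the score). The two scores differ by

$$
S_{Nk}^{\rm sub}-S_{Nk}=n^{-1/2}\sum_i(w_{ik}-d_iv_{ik})Z_i .
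$$

The summands are independent, and they are centered because $E(d_iv_{ik}\mid Z_i)=w_{ik}$. Also, $\operatorname{var}(d_iv_{ik}\mid Z_i)\le w_{ik}v_{ik}$. Hence

$$
E\|S_{Nk}^{\rm sub}-S_{Nk}\|^2\le e^{-\alpha_N}E\big(w_{1k}v_{1k}\|Z_1\|^2\big)\le\gamma_N\,E\big(\lambda_{1k}^2\|Z_1\|^2\big)\to0 .
$$

In particular, $S_{Nk}^{\rm sub}\to_dN(0,\Sigma_k^*)$.

STEP 3 (the maximizer). Step 3 of Appendix A.1 used only (3), (5), concavity, analyticity and the limit law of the score. All of these now hold for (2). It therefore has a unique maximizer with probability tending to one, and

$$
\sqrt n(\widehat\theta_k^{\rm sub}-\theta_k^*)=\Sigma_k^{*-1}S_{Nk}^{\rm sub}+o_p(1)=\Sigma_k^{*-1}S_{Nk}+o_p(1).
$$

Since $\Sigma^*$ is block-diagonal, $\Sigma_k^{*-1}S_{Nk}$ is the $k$-th block of $\Sigma^{*-1}S_N$. Comparing with (7) for each $1\le k\le K$ proves Theorem 2.2. ∎
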